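# A Smoothing Newton Method with Repelling Attainers for Analytic Semi-Infinite Programming on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for the KKT system of a semi-infinite program examine the constraint at finitely many points and may converge to an infeasible solution. We show that a logarithmic repulsion between these points removes this defect when the index set is an interval, the constraint is analytic and the decision variable ranges over a bounded set. With a sufficiently large fixed number of points, independent of the accuracy, every solution of the smoothed system satisfies all the constraints strictly. No convexity, Haar condition or nondegeneracy is needed. For a compact feasible set and a strictly feasible start, we obtain a feasible, globally convergent Newton method that never solves the lower level problem. For linear constraints the construction gives a self-concordant barrier. If in addition the objective is convex quadratic, $O(\sqrt\nu\log(1/\eta))$ Newton steps from an approximately central point give accuracy $\eta$, where $\nu/2$ is the number of points. Finally, for analytic constraints of bounded growth on an $m$-dimensional cube, the number of evaluations needed to certify feasibility with margin $\eta$ has worst-case order $\log^{m-1}(1/\eta)$. It is therefore bounded only for $m=1$.

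**Key words:** Semi-infinite programming, KKT condition, Smoothing Newton method, Gauss quadrature, Self-concordant barrier

## 1. Introduction

Let $V\subset R^m$ be compact, and let $f$ and $g$ be twice continuously differentiable. We study the semi-infinite programming (SIP) problem

$$\min\{f(x),\ x\in X\},\qquad X=\{x\in R^n: g(x,v)\le 0,\ \forall v\in V\}.\tag{1}$$

Put $V(x)=\{v\in V:g(x,v)=0\}$. A point $x\in X$ is a KKT point if there are finitely many *attainers* $v_i\in V(x)$ and multipliers $u_i>0$ with $\nabla f(x)+\sum_iu_i\nabla_xg(x,v_i)=0$. A local minimizer is a KKT point under the extended Mangasarian–Fromovitz constraint qualification (EMFCQ), which asks for a vector $d$ with $\nabla_xg(x,v)^Td<0$ on $V(x)$.

Qi, Wu and Zhou [15] and Li, Qi, Tam and Wu [10] treat the attainers as unknowns and impose only the first order conditions of the lower level problem $\max_vg(x,v)$. The result is a finite system, which is solved in [10] by smoothing, with one linear system per iteration. This economy has two costs. The number of attainers must be known. More seriously, the condition $x\in X$ is lost: unless $g(x,\cdot)$ is, for example, concave, it must be checked afterwards by global optimization.

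Several ways of dealing with feasibility are available. One can require a convex lower level problem [19], append the equation $\int_V[g(x,v)]_+dv=0$ [14], convexify on an adaptively refined partition [4], or solve lower level problems globally [17]. Polynomial constraints on an interval have exact semidefinite descriptions [11], and other constraints can be approximated by polynomials whose degree grows with the accuracy [13]. For Chebyshev systems, Faybusovich [3] expressed the universal barrier through double integrals. Positivity certificates for polynomials in D-finite functions, drawn from a hierarchy of semidefinite programs, appear in [8]. To our knowledge, no earlier system with a fixed number of attainers enforces feasibility for general analytic constraints.

We show that one additional term achieves this. For $V=[-1,1]$ and $\epsilon>0$, consider

$$\begin{cases}\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,v_i)=0,\\[2pt] -u_i\,g(x,v_i)=2\epsilon,\\[2pt] -u_i\,\partial_vg(x,v_i)+w_i^1-w_i^2=4\epsilon\sum_{j\ne i}\dfrac1{v_i-v_j},\\[2pt] w_i^1(1-v_i)=w_i^2(1+v_i)=\epsilon,\end{cases}\tag{2}$$

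where $i=1,\dots,p$, $u_i>0$ and $-1<v_1<\dots<v_p<1$. The second and fourth lines are equivalent to perturbed Fischer–Burmeister equations, as in [10]. The new term is the right-hand side of the third line. It makes the attainers repel one another.

Suppose that $g$ is analytic. After $V$ is cut into $r$ fixed pieces, the functions $g(x,\cdot)$ satisfy a growth bound with a constant $\Lambda$ that is uniform for bounded $x$ (Lemma 2). We place $p=O(1+\log\Lambda)$ attainers on each piece, put $\nu=2pr$, and prove the following.

(a) Every solution of (2) in the given range of $x$ is strictly feasible. So is every approximate solution that passes a finite test. Moreover, $x$ and $\epsilon$ determine the other unknowns uniquely (Theorem 5 and Corollary 8).

(b) If $X$ is compact, a line search Newton method with a strictly feasible start stays feasible. Every accumulation point of its outer iterates at which the EMFCQ holds is a KKT point (Theorem 13). Under the usual regularity conditions it also identifies the true attainers and their number (Theorem 16).

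(c) For constraints affine in $x$, the construction gives a self-concordant barrier with parameter $2\nu$ (Theorem 7). If $f$ is convex quadratic, full Newton steps from an approximately central point reach accuracy $\eta$ in $O(\sqrt\nu\log(1/\eta))$ iterations (Theorem 15). For Chebyshev approximation the starting point is explicit and no Haar condition is needed (Corollary 17).

(d) On the cube $[-1,1]^m$, under the same kind of growth bound, the worst-case number of evaluations needed to certify feasibility with margin $\eta$ has exact order $\log^{m-1}(1/\eta)$ (Theorem 18).

A bound for $\Lambda$ is needed to choose $p$. Besides one linear system, an iteration computes $r$ Gauss rules of order $p$ at each trial point. The analysis is in exact arithmetic.

The electrostatic reading of (2) goes back to Stieltjes, and positivity of Hermite interpolation at special nodes goes back to Fejér; see [20] and, for weighted versions, [9]. For external fields generated by polynomials, equilibria were characterized in [5, 18], and Semmler and Wegert [18] related them to moment problems. When $g(x,\cdot)$ is a polynomial of degree less than $2p$, our barrier is the conjugate of Nesterov's moment barrier [11], and our feasibility test is closely related to the dual certificates of Davis and Papp [1]. What is new here is the passage to non-polynomial constraints without any approximation error. It rests on Lemma 4, whose bounds are uniform up to the boundary of $X$.

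Section 2 develops the reformulation. Section 3 states the algorithms, and Section 4 analyzes them. Section 5 treats Chebyshev approximation, and Section 6 treats index sets of higher dimension.

## 2. A Smooth Equation Reformulation

### 2.1. ADMISSIBLE FUNCTIONS

Let $I=[-1,1]$ and $\|s\|=\max_I|s|$. Let $\mathcal A$ be the Banach space of functions that are continuous for $|z|\le5$, holomorphic for $|z|<5$ and real for real $z$. Its norm is $M(s)=\max_{|z|\le5}|s(z)|$. Fix $\Lambda\ge1$, and call $s\in\mathcal A$ *admissible* if

$$M(s)\le\Lambda\|s\|.$$

Throughout, $p$ is a positive integer satisfying

$$4^p\ge1600\,p^2\Lambda.\tag{3}$$

For example, $p=20$ suffices for $\Lambda=10^6$.

Until Section 6, $V$ is an interval. We cut it into $r$ pieces and map each piece affinely onto $I$. This gives constraints $g_k(x,v)\le0$ on $I$ and slack functions $s_k(x)=-g_k(x,\cdot)$, $k=1,\dots,r$. Problems with several semi-infinite constraints have the same form. For $r>1$, the last three lines of (2) are imposed on each piece, and the sum in the first line runs over all pieces.

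ASSUMPTION 1. *There is an open set $\Omega\supset X$ on which each map $s_k:\Omega\to\mathcal A$ is twice continuously differentiable and takes admissible values.*

The next lemma shows that this assumption covers analytic problems. It is a known type of Bernstein inequality (see [16]), and we include a proof.

LEMMA 2. *Let $\Omega\supset X$ be open and bounded, and let $g$ be real analytic near $\bar\Omega\times V$. Then Assumption 1 holds for some $r$ and $\Lambda$.*

*Proof.* Take the pieces so short that each $s_k(x)(z)=\sum_ja_j(x)z^j$ is holomorphic and bounded for $|z|\le6$ and $x$ in a complex neighborhood $\mathcal O$ of $\bar\Omega$. Then $s_k$ is a smooth map into $\mathcal A$, and $\sup_{\mathcal O}|a_j|\le C6^{-j}$.

Fix $\bar x\in\bar\Omega$. The ideal generated by the germs of all the $a_j$ at $\bar x$ is generated by $a_0,\dots,a_l$ for some $l$. We use Cartan's division theorem with bounds [7, Section II.D]. It gives a neighborhood of $\bar x$ and a constant $C'$ such that every bounded holomorphic $a$ on $\mathcal O$ with germ in this ideal can be written there as $\sum_{j\le l}c_ja_j$, with $|c_j|\le C'\sup_{\mathcal O}|a|$. Applying this to each coefficient, we get

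$$M(s_k(x))\le C''\max_{j\le l}|a_j(x)|\qquad\text{for } x \text{ near }\bar x.$$

Functions satisfying this inequality are admissible for a common $\Lambda$. Otherwise a sequence of them would have $M(s)=1$ and $\|s\|\to0$. By Vitali's theorem their first $l+1$ Taylor coefficients would tend to zero, contradicting the inequality. Finitely many such neighborhoods cover $\bar\Omega$. □

### 2.2. MOMENT COORDINATES

In the rest of this section we work on one piece. Let $P$ be the space of polynomials of degree at most $2p-1$, and let $P^*$ be its dual. With $b(v)=(1,v,\dots,v^{p-1})^T$, define

$$T_\pm(y)=\langle y,(1\pm v)bb^T\rangle,\qquad Y=\{y\in P^*:T_+(y)\succ0,\ T_-(y)\succ0\},$$
$$F(y)=-\log\det T_+(y)-\log\det T_-(y).$$

By the theory of Gauss quadrature [20], each $y\in Y$ has a unique representation

$$\langle y,q\rangle=\sum_{i=1}^p\lambda_iq(v_i)\quad(q\in P),\qquad\lambda_i>0,\quad-1<v_1<\dots<v_p<1,$$

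and every such sum belongs to $Y$. The map $(\lambda,v)\mapsto y$ is an analytic diffeomorphism, because unique solvability of Hermite interpolation makes its Jacobian nonsingular. Its inverse is computed from a symmetric eigenvalue problem of order $p$ [6]. Vandermonde's formula gives

$$F(y)=-2\sum_i\log\lambda_i-4\sum_{i<j}\log|v_i-v_j|-\sum_i\log(1-v_i^2).\tag{4}$$

Put $K_y=-\nabla F(y)\in P$ and $\|h\|_y=\langle h,\nabla^2F(y)h\rangle^{1/2}$, and let $\|\cdot\|_y^*$ be the dual norm on $P$. We use the following standard properties of a log-determinant barrier [12]. First,

$$\langle y,K_y\rangle=\|y\|_y^2=(\|K_y\|_y^*)^2=2p,\qquad|D^3F(y)[h,h',h']|\le2\|h\|_y\|h'\|_y^2.\tag{5}$$

Second, if $\tau=\|h\|_y<1$, then $y+h\in Y$, the norms at $y$ and $y+h$ differ by a factor of at most $1/(1-\tau)$, and

$$\|\nabla F(y+h)-\nabla F(y)-\nabla^2F(y)h\|_y^*\le\tau^2/(1-\tau).\tag{6}$$

For $y\in Y$ write

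$$\omega(v)=\prod_i(v-v_i),\qquad\pi_i(v)=\frac{\omega(v)}{v-v_i},\qquad\ell_i=\frac{\pi_i}{\pi_i(v_i)},$$
$$\gamma_i=\frac1{\lambda_i(1-v_i^2)\pi_i(v_i)^2},\qquad\gamma=\max_i\gamma_i.$$

LEMMA 3. *Let $y\in Y$ and $q\in P$.*

*(i) On $I$ we have $K_y>0$ and $\gamma\omega^2\le K_y\le p4^p\gamma$.*

*(ii) On $I$ we have $|q|\le\|q\|_y^*K_y$. If $q\ge0$ on $I$, then $\|q\|_y^*\le\langle y,q\rangle$.*

*Proof.* Differentiation gives $K_y=\sum_\pm(1\pm v)b^TT_\pm(y)^{-1}b$. Both matrices become diagonal in the basis $\ell_1,\dots,\ell_p$. Hence

$$K_y(v)=\sum_i\sum_\pm\frac{(1\pm v)\ell_i(v)^2}{\lambda_i(1\pm v_i)}=2\sum_i\gamma_i(1-vv_i)\pi_i(v)^2.$$

The $\pi_i$ have no common zero. On $I$ we have $\pi_i^2\le4^{p-1}$, $0<1-vv_i\le2$ and $(v-v_i)^2\le2(1-vv_i)$. This proves (i).

Let $\delta_v$ denote evaluation at $v\in I$. Then

$$\|\delta_v\|_y^2=\sum_\pm\big((1\pm v)b^TT_\pm(y)^{-1}b\big)^2\le K_y(v)^2,$$

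which gives the first part of (ii). If $q\ge0$ and $\|h\|_y<1$, then $y-h\in Y$, so $\langle h,q\rangle\le\langle y,q\rangle$. This gives the second part. □

### 2.3. THE BASIC ESTIMATE

For $s\in\mathcal A$, let $H_ys\in P$ interpolate $s$ and $s'$ at the nodes of $y$. Define

$$G(y,s)=\sum_i\lambda_is(v_i),\qquad E_s(h)=G(y+h,s)-\langle y+h,H_ys\rangle,\qquad e_y(s)=\frac{15M(s)}{16^p\gamma}.$$

If $s\in P$, then $G$ is linear in $y$ and $E_s=0$. The following lemma shows that $G$ is nearly linear for every admissible $s$, wherever the nodes are.

LEMMA 4. *Let $y\in Y$, $s\in\mathcal A$ and $e=e_y(s)$.*

*(i) On $I$ we have $|s-H_ys|\le eK_y$.*

*(ii) If $\tau=\|h\|_y\le1/3$, then $|D^jE_s(0)[h,\dots,h]|\le e\tau^j$ for $j=2,3$, and*

$$|E_s(h)|\le e\tau^2,\qquad\|\nabla E_s(h)\|_y^*\le e\tau,\qquad\|\nabla E_s(h)-\nabla^2E_s(0)h\|_y^*\le e\tau^2.$$

*(iii) If $s$ is admissible, then $e\le\|H_ys/K_y\|/(100p)$.*

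*Proof.* Hermite's remainder formula reads

$$s(v)-H_ys(v)=\frac1{2\pi\mathrm i}\oint_{|z|=5}\frac{s(z)}{\omega(z)^2}\,\frac{\omega(v)^2}{z-v}\,dz.\tag{7}$$

On the contour, $|\omega(z)|^2\ge16^p$ and $|z-v|\ge4$. So (i) follows from $\gamma\omega^2\le K_y$.

To prove (ii), let $\beta$ be the vector with components $\ell_i/\sqrt{\lambda_i}$. Then $\langle y,\beta\beta^T\rangle$ is the identity and $\langle y,\omega\beta\rangle=0$. Put

$$a(h)=\langle h,\omega\beta\rangle,\qquad J_z=\mathrm{diag}(z-v_i),\qquad C_z(h)=\langle h,(z-v)\beta\beta^T\rangle.$$

Let $\lambda_i'$ and $v_i'$ be the weights and nodes of $y+h$. Let $Z$ be the nonsingular matrix with columns $\sqrt{\lambda_i'}\beta(v_i')$, and let $\zeta_i=\sqrt{\lambda_i'}\omega(v_i')$. Then

$$a(h)=Z\zeta,\qquad J_z+C_z(h)=Z\,\mathrm{diag}(z-v_i')Z^T.$$

It follows that $\sum_i\lambda_i'\omega(v_i')^2/(z-v_i')=a(h)^T(J_z+C_z(h))^{-1}a(h)$. Since $E_s(h)=G(y+h,s-H_ys)$, formula (7) yields

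$$E_s(h)=\frac1{2\pi\mathrm i}\oint_{|z|=5}\frac{s(z)}{\omega(z)^2}\,a(h)^T\big(J_z+C_z(h)\big)^{-1}a(h)\,dz.\tag{8}$$

We next bound the factors in (8). We have $-\tau T_\pm(y)\preceq T_\pm(h)\preceq\tau T_\pm(y)$. For polynomials $q_1,q_2$ of degree less than $p$ and real $c_\pm$, the Cauchy–Schwarz inequality therefore gives

$$\big|\langle h,(c_+(1+v)+c_-(1-v))q_1q_2\rangle\big|^2\le2\tau^2\big\langle y,(c_+^2(1+v)+c_-^2(1-v))q_1^2\big\rangle\langle y,q_2^2\rangle.$$

The choices $c_+=\frac12$, $c_-=\pm\frac12$ show that $\langle h,\beta\beta^T\rangle$ and $\langle h,v\beta\beta^T\rangle$ have spectral norm at most $\tau$. Hence $C_z(h)$ has norm at most $6\tau$. The choice $c_+=(1-v_i)/2$, $c_-=-(1+v_i)/2$, $q_1=\pi_i$ gives

$$|\langle h,\omega q_2\rangle|^2\le\tau^2\gamma_i^{-1}\langle y,q_2^2\rangle$$

for every $i$. Hence $|a(h)|\le\tau/\sqrt\gamma$. Finally, $J_z^{-1}$ has norm at most $1/4$.

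Expand the inverse in (8) in a Neumann series. Then $E_s(h)=\sum_{j\ge2}\mathcal E_j[h,\dots,h]$, where $\mathcal E_j$ is a $j$-linear form of norm at most $(e/12)(3/2)^{j-2}$. The bounds in (ii) follow by termwise differentiation, using $3\tau/2\le1/2$ and

$$\sum_{j\ge2}j2^{2-j}=6,\qquad\sum_{j\ge3}j2^{3-j}=8.$$

Now let $s$ be admissible. By Lemma 3(i), inequality (3) and part (i),

$$e\le15p4^{-p}\Lambda\frac{\|s\|}{\|K_y\|}\le\frac{\|H_ys/K_y\|+e}{101p}.$$

This implies (iii). □

Part (ii) shows that

$$\nabla_yG(y,s)=H_ys,\qquad H_{y+h}s=H_ys+\nabla E_s(h).\tag{9}$$

### 2.4. FEASIBILITY AND THE BARRIER

Define

$$\Psi(y,s)=G(y,s)+F(y),\qquad\rho(y,s)=\|H_ys-K_y\|_y^*,\qquad W=\nabla_y^2\Psi(y,s).$$

Put $s=-g(x,\cdot)$ and $u_i=\epsilon\lambda_i$. By (4), the last three lines of (2), with $w$ eliminated, say that $\Psi$ is stationary in $(\lambda,v)$. By (9), they are equivalent to $H_ys=K_y$, that is, to $\rho=0$. The residual $\rho$ depends on $s$ only through the $2p$ numbers $s(v_i)$ and $s'(v_i)$.

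For admissible $s$, Lemmas 3(ii) and 4(iii) give

$$e_y(s)\le\frac{\min\{\|H_ys\|_y^*,\ 1+\rho(y,s)\}}{100p}.\tag{10}$$

In particular, an admissible $s$ with $H_ys=0$ is zero. Also, by Lemma 4(ii),

$$0.98\,\nabla^2F(y)\preceq W\preceq1.02\,\nabla^2F(y)\qquad\text{if }\rho(y,s)\le1/2.\tag{11}$$

THEOREM 5. *Let $s$ be admissible.*

*(i) If $\rho(y,s)\le1/2$ for some $y\in Y$, then $K_y/3\le s\le2K_y$ on $I$. In particular, $s>0$ on $I$.*

*(ii) If $s>0$ on $I$, then $H_ys=K_y$ has exactly one solution $y(s)\in Y$. It is the global minimizer of $\Psi(\cdot,s)$, and $W\succ0$ there.*

*Proof.* By Lemma 3(ii), Lemma 4(i) and (10),

$$|s-K_y|\le(\rho+e_y(s))K_y\le0.515K_y.$$

This proves (i).

Let $c=\min_Is>0$. Then $\Psi(y,s)\ge c\langle y,1\rangle+F(y)$. By (4), the right-hand side has compact level sets in $Y$. Hence so does $\Psi(\cdot,s)$, and a minimizer exists.

By (11), every stationary point is a nondegenerate local minimizer. Every trajectory of the flow $\dot y=-\nabla_y\Psi$, in any fixed Euclidean coordinates, therefore converges to one of them. Their basins of attraction are open and disjoint, and they cover the connected set $Y$. So there is only one stationary point. □

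For $s\in\mathcal A$ positive on $I$, put

$$B(s)=-\min_{y\in Y}\Psi(y,s).$$

This is a supremum of affine functions of $s$, so it is convex. It satisfies $B(cs)=B(s)-2p\log c$ for $c>0$.

LEMMA 6. *There is a constant $C_p$ such that every $s\in\mathcal A$ positive on $I$ satisfies*

$$B(s)\ge-\log\min_Is-(2p-1)\log M(s)-C_p.$$

*Proof.* By homogeneity we may take $M(s)=1$, so that $|s'|\le1$ on $I$. Let $c=\min_Is=s(\bar v)$. Place one node, with weight $1/c$, at $v=(1-c)\bar v$. There $s(v)\le2c$ and $1-v^2\ge c$. Give the other nodes weight $1$, and keep them away from each other, from $v$ and from $\pm1$ by a distance depending only on $p$. Then $G\le p+1$, and (4) gives $-F\ge-2\log c+\log c-C_p'$. □

THEOREM 7. *Let $\mathcal S\subset\mathcal A$ be a finite-dimensional space of admissible functions that contains a function positive on $I$. Then $2B$ is a nondegenerate, logarithmically homogeneous self-concordant barrier with parameter $4p$ for the cone $\{s\in\mathcal S:s\ge0\text{ on }I\}$.*

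*Proof.* The interior of the cone consists of the positive functions. By Lemma 6, $B\to\infty$ at its boundary. By Theorem 5 and the implicit function theorem, $y(s)$ and $B(s)$ are analytic in the interior.

Let $q\in\mathcal S$, let $h$ be the derivative of $y(s)$ in the direction $q$, and put $\tau=\|h\|_y$. Differentiation gives $Wh=-H_yq$ and

$$D^2B[q,q]=\langle h,Wh\rangle,$$
$$-D^3B[q,q,q]=D^3F(y)[h,h,h]+D^3E_s(0)[h,h,h]+3D^2E_q(0)[h,h].$$

By (10) and (11), $e_y(s)\le0.01$ and $e_y(q)\le0.0102\tau$. Hence $D^2B\ge0.98\tau^2$ and $|D^3B|\le2.05\tau^3$. This yields $|D^3(2B)|\le2(D^2(2B))^{3/2}$. Finally, $\tau=0$ implies $H_yq=0$, and so $q=0$. □

By equivalence of norms, every finite-dimensional subspace of $\mathcal A$ is admissible for some $\Lambda$. Summing over the pieces, we obtain a barrier with parameter $4pr$ for every strictly feasible linear SIP problem whose coefficients are analytic on a compact interval.

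## 3. A Smoothing Newton Method

We return to $r$ pieces. From now on, $y=(y_1,\dots,y_r)\in Y^r$ and $s=(s_1,\dots,s_r)$. The functions $F$, $G$, $B$, $E_s$ and the squares of the local norms are summed over the pieces, and $H_y$, $K_y$, $W$ are formed piece by piece. Then (5) holds with $\nu=2pr$ in place of $2p$.

Let $t=1/\epsilon$, and define the linear map $A$ by $Ad=H_y(Ds(x)d)$. Put

$$L(x,y)=tf(x)-G(y,s(x))-F(y),$$
$$R_1=\nabla_xL=t\nabla f(x)-A^Ty,\qquad R_2=-\nabla_yL=H_ys(x)-K_y,\qquad\rho=\|R_2\|_y^*.$$

System (2) is equivalent to $R_1=0$, $R_2=0$. For strictly feasible $x$ and $y=y(s(x))$, the vector $R_1$ is the gradient of $tf+B\circ s$. So Theorem 5 has the following consequence.

COROLLARY 8. *Let Assumption 1 hold and let $\epsilon>0$. A point $x\in\Omega$ is part of a solution of (2) if and only if it is strictly feasible and stationary for $f+\epsilon B\circ s$. The remaining unknowns are then unique.*

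The Newton equations have the form

$$Nd-A^Th=-R_1,\qquad Ad+Wh=-R_2,\tag{12}$$

where $N$ is $\nabla_{xx}^2L$ or a positive definite substitute. This is a linear system of order $n+\nu$. By (11), it is nonsingular whenever $\rho\le1/2$ and $N\succ0$.

The coefficients of (12) involve $g$ and its derivatives of order at most two at the nodes only. For $W$ this follows from the formula, valid on each piece,

$$D^2E_s(0)[h,h]=\sum_i\lambda_i^{-1}(s-H_ys)''(v_i)\,\langle h,(v-v_i)\ell_i^2\rangle^2.$$

It holds because $s-H_ys$ has double zeros at the nodes, and $\lambda_i^{-1}\langle h,(v-v_i)\ell_i^2\rangle$ is the derivative of $v_i$ in the direction $h$.

For the line search we use a neighborhood $U$ and a merit function $\Theta$ of the exact augmented Lagrangian type [2]:

$$U=\{(x,y)\in\Omega\times Y^r:\rho\le1/10\},\qquad\Theta=L+\rho^2.$$

ALGORITHM 9 (Line search method).

**Initial** Choose $t>0$, $c\ge1$ and $(x,y)\in U$.

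**Step 1** If $|R_1|\le1$, record $(x,y,t)$ as an outer iterate and replace $t$ by $2t$.

**Step 2** If $\rho>1/20$, put $d=0$ and solve $Wh=-R_2$. Otherwise choose a symmetric $N$ with eigenvalues in $[t/c,ct]$ and solve (12).

**Step 3** Let $\alpha$ be the largest of $1,\frac12,\frac14,\dots$ for which $(x+\alpha d,y+\alpha h)\in U$ and

$$\Theta(x+\alpha d,y+\alpha h)\le\Theta(x,y)-\frac\alpha8\big(d^TNd+\|h\|_y^2\big).$$

Replace $(x,y)$ by $(x+\alpha d,y+\alpha h)$ and go to Step 1.

Any strictly feasible $x$ can serve as a start. By Theorem 5 and its proof, steepest descent with an Armijo rule applied to $\Psi(\cdot,s(x))$ reaches $U$ in finitely many steps.

For linear constraints the line search can be omitted.

ASSUMPTION 10. *The function $f$ is convex quadratic, with Hessian $Q\succeq0$. Each $s_k:R^n\to\mathcal A$ is affine, and all functions in the linear span of its range are admissible. With $S=Ds$, the equations $Qd=0$, $Sd=0$ imply $d=0$.*

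Under this assumption,

$$|d|_{y,t}=\big(t\,d^TQd+(\|Ad\|_y^*)^2\big)^{1/2}$$

is a norm on $R^n$, by (10). With its dual norm we define the proximity measure $\delta=|R_1|_{y,t}^*+\rho$.

ALGORITHM 11 (Full step method).

**Initial** Choose $x^0$, $y^0\in Y^r$ and $t_0>0$ with $\delta\le1/10$. Let $j=0$.

**Step 1** Solve (12) at $(x^j,y^j,t_j)$ with $N=t_jQ$.

**Step 2** Put $x^{j+1}=x^j+d$, $y^{j+1}=y^j+h$ and $t_{j+1}=\big(1+\frac1{20\sqrt\nu}\big)t_j$. Increase $j$ by one and go to Step 1.

## 4. Convergence of the Smoothing Newton Method

### 4.1. GLOBAL CONVERGENCE

LEMMA 12. *Let Assumption 1 hold and let $X$ be compact. If Steps 2 and 3 of Algorithm 9 are repeated with $t$ fixed, then they are well defined, the iterates stay in a compact subset of $U$, and $R_1\to0$, $R_2\to0$.*

*Proof.* We first show that each level set $\mathcal C=\{(x,y)\in U:\Theta\le\Theta_0\}$ is compact. On $U$, Theorem 5 gives $x\in X$ and $0<K_{y_k}\le3s_k(x)$. So the polynomials $K_{y_k}$ are bounded in $\mathcal A$. Moreover, by (5),

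$$0\le G(y,s(x))=\nu+\langle y,R_2\rangle\le\nu+\rho\sqrt\nu\le2\nu.\tag{13}$$

Hence $-F(y)$ is bounded above on $\mathcal C$.

Since $y_k$ minimizes the convex function $\langle\cdot,K_{y_k}\rangle+F$, Lemma 6 gives

$$-2p-F(y_k)=B(K_{y_k})\ge-\log\min_IK_{y_k}-C.$$

Thus each $-F(y_k)$ is bounded below. Their sum is bounded above, so each of them is bounded, and $K_{y_k}\ge c_0$ for a constant $c_0>0$. It follows that $c_0\langle y_k,1\rangle+F(y_k)\le2p+F(y_k)$ is bounded above. This confines $y_k$ to a compact subset of $Y$, and so $\mathcal C$ is compact.

Next let $\tau=\|h\|_y$. In both cases of Step 2 we have $Ad+Wh=-R_2$ and $R_1^Td=-d^TNd+\langle h,Ad\rangle$. Therefore

$$DL[d,h]=R_1^Td-\langle h,R_2\rangle=-d^TNd-\langle h,Wh\rangle-2\langle h,R_2\rangle.$$

The derivative of $R_2$ in the direction $(d,h)$ is $-R_2$. Using (5) for the derivative of the norm, we get

$$D(\rho^2)[d,h]\le-2\rho^2+2\rho^2\tau.\tag{14}$$

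Since $\rho\le1/10$, it follows that

$$D\Theta[d,h]\le-d^TNd-0.98\tau^2+2.2\rho\tau-2\rho^2\le-d^TNd-\tau^2/4.$$

The directions $(d,h)$ are bounded on $\mathcal C$, and $\Theta$ and $\rho^2$ are twice continuously differentiable near $\mathcal C$. So the decrease condition of Step 3 holds for all $\alpha$ below a positive threshold that is uniform on $\mathcal C$.

The same is true of membership in $U$. If $\rho\le1/20$, this follows by uniform continuity. If $\rho>1/20$, then $\tau\le\rho/0.98$, and (14) gives $D(\rho^2)[d,h]\le-1/400$.

The step sizes are thus bounded away from zero. Since $\Theta$ is bounded below on $\mathcal C$, we get $(d,h)\to0$, and hence $R_2\to0$. Eventually $\rho\le1/20$, and then (12) gives $R_1\to0$. □

THEOREM 13. *Let Assumption 1 hold and let $X$ be compact. Then all iterates of Algorithm 9 are strictly feasible, and infinitely many outer iterates are recorded. Every accumulation point $x^*$ of the recorded points $x$ is feasible. If the EMFCQ holds at $x^*$, then $x^*$ is a KKT point of (1).*

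*Proof.* Feasibility follows from Theorem 5. By Lemma 12, the test in Step 1 is passed infinitely often, so $t\to\infty$. At an outer iterate put $u_{ki}=\lambda_{ki}/t$. By Step 1 and (13),

$$\Big|\nabla f(x)+\sum_{k,i}u_{ki}\nabla_xg_k(x,v_{ki})\Big|\le\frac1t,\qquad\sum_{k,i}u_{ki}|g_k(x,v_{ki})|\le\frac{2\nu}t.\tag{15}$$

Pass to a subsequence on which $x\to x^*$ and all nodes converge. Suppose that $\sum u_{ki}$ is unbounded. Dividing (15) by this sum and passing to a limit, we obtain a vanishing convex combination of active gradients at $x^*$. This contradicts the EMFCQ. So the multipliers are bounded, and a limit of (15) is the KKT condition. □

### 4.2. ITERATION COMPLEXITY

LEMMA 14. *Let Assumption 10 hold, and let $\delta\le1/10$ at $(x,y,t)$. Then (12) with $N=tQ$ has a unique solution, $y+h\in Y^r$, and the proximity measure at $(x+d,y+h,t)$ is at most $3\delta^2$.*

*Proof.* The system is nonsingular because $W\succ0$ and $tQ+A^TW^{-1}A\succ0$. In this proof we write $|\cdot|$ for $|\cdot|_{y,t}$. Put $\tau=\|h\|_y$ and $\sigma=(t\,d^TQd+\tau^2)^{1/2}$.

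The second equation of (12) gives $|d|\le1.02\sigma+\rho$. Pairing the two equations with $d$ and $h$ and adding, we get

$$0.98\sigma^2\le|R_1|^*|d|+\rho\tau\le1.02\,\delta\sigma+\delta^2/4.$$

Hence $\tau\le\sigma\le1.25\delta\le1/8$ and $|d|\le2.3\delta$. In particular, $y+h\in Y^r$.

Let $R_1^+$ and $R_2^+$ be the new residuals. By (12) and (9), for every $d'\in R^n$,

$$(R_1^+)^Td'=-E_{Sd'}(h),$$
$$R_2^+=\big[\nabla E_{s(x)}(h)-\nabla^2E_{s(x)}(0)h\big]+\nabla E_{Sd}(h)+\big[\nabla F(y+h)-\nabla F(y)-\nabla^2F(y)h\big].$$

On each piece, (10) gives $e_y(Sd')\le0.01|d'|$ and $e_y(s(x))\le0.02$. So Lemma 4(ii) and (6) imply

$$|R_1^+|^*+\|R_2^+\|_y^*\le0.03\tau^2+0.01|d|\tau+\frac{\tau^2}{1-\tau}\le1.9\delta^2.$$

It remains to pass to the norms at $y+h$. By (9) and Lemma 4(ii),

$$\|H_{y+h}Sd'\|_{y+h}^*\ge(1-\tau)(1-0.01\tau)\|H_ySd'\|_y^*\ge0.87\|H_ySd'\|_y^*.$$

Therefore both dual norms in the definition of $\delta$ grow by a factor of at most $1/0.87$. The assertion follows. □

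THEOREM 15. *Under Assumption 10, Algorithm 11 is well defined, every $x^j$ is strictly feasible, and*

$$f(x^j)-\inf_Xf\le\frac{2\nu}{t_j}\le\frac{2\nu}{t_0}\exp\Big(-\frac j{21\sqrt\nu}\Big).$$

*Thus accuracy $\eta$ is reached as soon as $j\ge21\sqrt\nu\log(2\nu/(t_0\eta))$.*

*Proof.* Suppose that $\delta\le1/10$. After the Newton step, $\delta\le0.03$ by Lemma 14. Let $\kappa=1/(20\sqrt\nu)$. Multiplying $t$ by $1+\kappa$ replaces $R_1$ by $(1+\kappa)R_1+\kappa A^Ty$, and it does not increase the dual norm. Since $|A^Ty|_{y,t}^*\le\|y\|_y=\sqrt\nu$, the new proximity measure is at most $1.05\cdot0.03+0.05<1/10$. By induction, $\delta\le1/10$ at every iterate. Theorem 5 then gives strict feasibility.

Now fix an iterate $(x,y,t)$ and a point $x'\in X$. On one piece, let $q=H_ys(x')$ and $e=e_y(s(x'))$. By Lemma 4(i), $q+eK_y\ge0$ on $I$. Lemma 3(ii), (5) and (10) give

$$\|q\|_y^*\le\langle y,q\rangle+4pe\le\langle y,q\rangle+0.04\|q\|_y^*.$$

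Summing over the pieces, we get $\|H_ys(x')\|_y^*\le2G'$, where $G'=G(y,s(x'))\ge0$.

Put $d=x'-x$ and $a=(t\,d^TQd)^{1/2}$. Then $|d|_{y,t}\le a+2G'+\sqrt\nu+\delta$. Together with (13), this gives

$$\begin{aligned}t\big(f(x')-f(x)\big)&=R_1^Td+G'-G(y,s(x))+a^2/2\\&\ge(1-2\delta)G'+(a^2/2-\delta a)-\nu-2\delta\sqrt\nu-\delta^2\\&\ge-2\nu.\end{aligned}$$

Finally, $\log(1+\kappa)\ge1/(21\sqrt\nu)$. □

If $X$ is compact and a strictly feasible point is known, Lemma 12 supplies a starting point for Algorithm 11. The number of iterations this takes does not depend on $\eta$.

### 4.3. IDENTIFICATION OF THE ATTAINERS

The number $pr$ usually exceeds the number of true attainers. The latter can be read off an outer iterate of Algorithm 9 as follows. Map the nodes back to $V$, and delete those whose multiplier $u_{ki}$ is less than $t^{-1/2}$. Sort the others, and cut the list into groups at every gap longer than $t^{-1/5}$.

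THEOREM 16. *In the setting of Theorem 13, let a subsequence of the recorded points converge to $x^*$, with $V(x^*)=\{\bar v_1,\dots,\bar v_l\}$. Suppose that*

*(i) each $\bar v_j$ is an interior point of $V$ with $\partial_v^2g(x^*,\bar v_j)<0$, or an endpoint with $\partial_vg(x^*,\bar v_j)\ne0$;*

*(ii) the vectors $\nabla_xg(x^*,\bar v_j)$ are linearly independent, and their KKT multipliers $\bar u_j$ are positive.*

*Then along the subsequence there are eventually exactly $l$ groups. With a suitable numbering, the nodes of group $j$ converge to $\bar v_j$ and the sum of their multipliers converges to $\bar u_j$.*

*Proof.* Linear independence implies the EMFCQ and uniqueness of the multipliers. By the proof of Theorem 13, the measures $\sum u_{ki}\delta_{v_{ki}}$ on $V$ converge weakly to $\sum\bar u_j\delta_{\bar v_j}$. The total deleted mass tends to zero. By (15), a retained node $v$ satisfies $|g(x,v)|\le2\nu t^{-1/2}$. So the retained nodes approach $V(x^*)$, and their total multiplier near $\bar v_j$ tends to $\bar u_j>0$.

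By (i), for $x$ near $x^*$ the function $g(x,\cdot)$ has a maximizer $\bar v_j(x)$ on a fixed neighborhood of $\bar v_j$ in $V$. On that neighborhood, for a constant $c_0>0$,

$$-g(x,v)\ge-g(x,\bar v_j(x))+c_0|v-\bar v_j(x)|^2.$$

The first term on the right is nonnegative because $x$ is feasible. Hence the retained nodes near $\bar v_j$ lie within $O(t^{-1/4})$ of each other, and they form a single group. □

The method thus provides the number of attainers, which [10] takes as given, together with arbitrarily accurate starting values. Under the regularity conditions of [10, 15], the superlinearly convergent methods of those papers can then be used as a final phase.

## 5. A Special Case

Let $\varphi,a_1,\dots,a_n\in\mathcal A$, where $\varphi\ne0$ and the $a_i$ are linearly independent. We consider the Chebyshev approximation problem of minimizing $\|\varphi-\sum_ix_ia_i\|$. It has the form

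$$\min\Big\{\xi:\ \xi\pm\Big(\varphi(v)-\sum_ix_ia_i(v)\Big)\ge0,\ \forall v\in I\Big\}.$$

Choose $\Lambda$ so that all functions in the span of $1,\varphi,a_1,\dots,a_n$ are admissible. Then Assumption 10 holds with $r=2$ and $\nu=4p$. No Haar condition is imposed, and the solution need not be unique. Let $y^\circ$ be the solution of $K_y=1$ given by Theorem 5. It depends only on $p$.

COROLLARY 17. *Start Algorithm 11 at $x=0$, $\xi=60p\|\varphi\|$, $y_1=y_2=y^\circ/\xi$ and $t_0=4p/\xi$. Then the approximation error at $x^j$ exceeds the optimal error by at most $\eta$ whenever*

$$j\ge42\sqrt p\,\log(120p\|\varphi\|/\eta).$$

*Proof.* By (5), $\langle y^\circ,1\rangle=2p$. Together with the symmetry of the two constraints, this gives $R_1=0$. Since $K_{y_k}=\xi$, we have $R_2=(q,-q)$ with $q=H_{y^\circ}\varphi$. Parts (i) and (iii) of Lemma 4 at $y^\circ$ give $\|q\|\le2\|\varphi\|$. Applying Lemma 3(ii) to the nonnegative polynomials $2\|\varphi\|\pm q$, we get $\|q\|_{y_k}^*\le4p\|\varphi\|/\xi$. Thus $\delta\le4\sqrt2/60<1/10$, and Theorem 15 applies. □

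## 6. Index Sets of Higher Dimension

Define $\mathcal A$, $M(s)$, $\|s\|$ and admissibility as in Section 2, using the cube $I^m$ and the polydisc of radius $5$. A finite set $\Gamma\subset I^m$ *certifies* $s$ if every admissible function that agrees with $s$ on $\Gamma$ is positive on $I^m$.

THEOREM 18. *Fix $m\ge1$ and $\Lambda\ge52$. There are constants $c,C>0$ such that the following statements hold for $0<\eta\le1/4$.*

*(i) Every admissible $s$ with $\|s\|=1$ and $\min_{I^m}s\ge\eta$ is certified by a set of at most $C\log^{m-1}(1/\eta)$ points.*

*(ii) Let $m\ge2$ and $s=\eta+(1-\eta)v_1^2$. Given fewer than $c\log^{m-1}(1/\eta)$ linear functionals on $\mathcal A$, there is an admissible function that gives them the same values as $s$ and is negative somewhere on $I^m$.*

*Proof.* We begin with (ii). Let $j$ be the largest integer with $2\eta\,11^{j(m-1)}\le1$. The polynomials in $v_2,\dots,v_m$ of degree at most $j$ in each variable form a space of dimension $(j+1)^{m-1}\ge c\log^{m-1}(1/\eta)$. So one of them, $q$, is annihilated by all the functionals and satisfies $\max_{I^m}q=\|q\|=1$.

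Bernstein's growth inequality, applied in each variable, gives $M(q)\le11^{j(m-1)}$. Hence $\tilde s=s-2\eta q$ has $M(\tilde s)\le26$ and $\|\tilde s\|\ge1/2$, so it is admissible. It takes the value $-\eta$ at a point where $v_1=0$ and $q=1$.

For (i), put $b=\lceil\log_2(1/\eta)\rceil$. We claim that for each $j\ge1$ there is a space $\mathcal Z$ of bounded functions on $I^m$ such that

$$N:=\dim\mathcal Z\le C\big(j^m+(j+b)^{m-1}\big),\qquad\inf_{\phi\in\mathcal Z}\sup_{I^m}|\psi/s-\phi|\le C2^{-j}M(\psi)\quad(\psi\in\mathcal A).\tag{16}$$

Consider the functions holomorphic on the open polydisc, real at real points, bounded by $\Lambda$ and with $\|s\|=1$. They form a compact set for locally uniform convergence. So it suffices to prove (16), with one constant, for all $s$ as in (i) that lie near a given member $s_0$ of this set.

Fix a point of $I^m$. Since $s_0\not\equiv0$, there are real affine coordinates $(z,w)$ centered at this point, with $z$ scalar, and a small closed polydisc $\Delta\times\Delta'$ such that $s_0\ne0$ on $\partial\Delta\times\Delta'$. For $s$ near $s_0$ and $w\in\Delta'$, the function $s(\cdot,w)$ has a fixed number $l$ of zeros in $\Delta$, and they stay uniformly away from $\partial\Delta$.

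Let $\Pi(z,w)$ be the monic polynomial in $z$ with these zeros. The maximum principle gives $|\Pi/s|\le C$ on $\Delta\times\Delta'$. Weierstrass division [7, Chapter II] gives

$$\psi=\Pi\,q+\sum_{i<l}\psi_i(w)z^i,\qquad|q|,\ |\psi_i|\le CM(\psi).$$

The constant is uniform in $s$, because the division is given by Cauchy integrals over $\partial\Delta$, where $|\Pi|$ is uniformly bounded below.

Truncate the Taylor series of $q$ at total degree $j$, and those of the $\psi_i$ at total degree $j+b$. On the polydisc of half the size, the errors are $O(2^{-j}M(\psi))$ and $O(2^{-j}\eta M(\psi))$ respectively. Dividing by $s\ge\eta$, we obtain (16) on a neighborhood of the chosen point in $I^m$. Finitely many such neighborhoods cover $I^m$. Making them disjoint and taking the direct sum of the spaces proves the claim.

Now take a basis of $\mathcal Z$. Choose a set $\Gamma$ of $N$ points at which the modulus of its interpolation determinant is at least half of the supremum. By Cramer's rule, $\sup|\phi|\le2N\max_\Gamma|\phi|$ for all $\phi\in\mathcal Z$. If $\psi$ vanishes on $\Gamma$, then (16) gives

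$$\|\psi/s\|\le(2N+1)C2^{-j}M(\psi).$$

The right-hand side is at most $M(\psi)/(4\Lambda)$ for some $j=O(\log b)$ when $m\ge2$, and for a constant $j$ when $m=1$. In both cases $N=O(b^{m-1})$.

Finally, let $\tilde s$ be admissible and agree with $s$ on $\Gamma$. For $\psi=\tilde s-s$ we have

$$M(\psi)\le\Lambda(\|\tilde s\|+1)\le\Lambda(2+\|\psi/s\|).$$

Hence $\|\psi/s\|\le2/3$, and so $\tilde s>0$ on $I^m$. □

Part (ii) allows derivatives of any order among the functionals. So when $m\ge2$, no test based on a bounded number of values and derivatives of $g$ can characterize strict feasibility for all admissible constraints. Theorem 5 provides such a test for $m=1$.
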